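# The cost of null controls for the degenerate heat equation when the control region shrinks to a corner

Claude

*Autonomous unpublished manuscript*

**Abstract.** Null controls for the one-dimensional degenerate heat equation that act in $(1-\varepsilon,1)$ cost $\varepsilon^{-3/2}$, whatever the control time $T$. We study controls acting in $(1-\varepsilon,1)^d$ for the diffusion matrix $\operatorname{diag}(x_1^{\alpha_1},\dots,x_d^{\alpha_d})$, with $0\le\alpha_i<2$. For $d=2$ and almost every $(\alpha_1,\alpha_2)$, the cost is still polynomial in $1/\varepsilon$, but its lower and upper exponents depend on $T$. They tend to infinity as $T\to0$, and we find the exact exponential rate at which they decrease to $3$ as $T\to\infty$. For two resonant planar operators, one of them the Laplacian on the square, the cost is superpolynomial and is governed by sums of two squares. For $d\ge3$ it is always superpolynomial.

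## 1. Introduction and statement of the main results

Fix $T>0$, $d\ge1$ and $\alpha_1,\dots,\alpha_d\in[0,2)$. For $0<\varepsilon\le1/2$, write
$$\Omega=(0,1)^d,\qquad \omega_\varepsilon=(1-\varepsilon,1)^d,\qquad L=\log(1/\varepsilon).$$
With $A_i=-\partial_{x_i}(x_i^{\alpha_i}\partial_{x_i})$ and $A=A_1+\dots+A_d$, consider the null controllability problem
$$
\begin{cases}
u_t+Au=h\chi_{\omega_\varepsilon}&\text{in }(0,T)\times\Omega,\\
u=0&\text{on }\{x_i=1\},\text{ and on }\{x_i=0\}\text{ if }\alpha_i<1,\\
x_i^{\alpha_i}\partial_{x_i}u=0&\text{on }\{x_i=0\}\text{ if }\alpha_i\ge1,\\
u(0)=u_0,\quad u(T)=0&\text{in }\Omega.
\end{cases}\tag{1.1}
$$

For $d=1$, Araújo, Demarque and Viana [1] solved (1.1) with controls of size $\varepsilon^{-3/2}$, for every $T$. This exact power is what allows them to recover a boundary control as $\varepsilon\to0$, following Fabre [8] and Chaves-Silva, Puel and Santos [6]. They single out the planar operator $A$, whose controllability is studied in [2, 12], as a next case.

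We ask what becomes of the exponent $3/2$ when the layer shrinks in every variable at once. The first eigenfunction has norm of order $\varepsilon^{3d/2}$ in $L^2(\omega_\varepsilon)$, which suggests the exponent $3d/2$. This guess turns out to be wrong for every $d\ge2$ and every $T$. In the plane, however, a polynomial bound survives for almost all parameters.

The closest earlier results concern uniformly parabolic equations. Letrouit [16] treated intervals shrinking to an interior point. He left higher dimensions open, noting that the moment method [9] breaks down there. In any dimension, the spectral inequality of Laurent and Léautaud [13] bounds the cost of control from a ball of radius $\varepsilon$ by $\exp(C_TL^2)$, and their examples on the sphere and the disc show that $L^2$ cannot be improved in general. The same order appears for tori in the recent work [14]. We know of no earlier polynomial bound for a region shrinking to a point in dimension at least two.

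**Definition 1.1.** The *cost* $K(T,\varepsilon)$ is the least $K\in(0,\infty]$ such that, for each $u_0\in L^2(\Omega)$, problem (1.1) has a solution with $\|h\|_{L^2}\le K\|u_0\|_{L^2}$. Its *exponents* are
$$\gamma_-(T)=\liminf_{\varepsilon\to0}\frac{\log K(T,\varepsilon)}{L},\qquad \gamma_+(T)=\limsup_{\varepsilon\to0}\frac{\log K(T,\varepsilon)}{L}.$$

These quantities are nonincreasing in $T$. By duality, $K(T,\varepsilon)$ is also the best constant in
$$\|e^{-TA}v_0\|_{L^2(\Omega)}\le K(T,\varepsilon)\,\|e^{-tA}v_0\|_{L^2((0,T)\times\omega_\varepsilon)}.\tag{1.2}$$

**Theorem 1.2.** *Let $d=2$ and $\theta=\frac\pi2(2-\alpha_1)(2-\alpha_2)$. Then $\gamma_-(T)>3$ for all $T>0$. Moreover, for every $\alpha_1\in[0,2)$ and almost every $\alpha_2\in(0,2)$, there are $c,C>0$ such that:*

*(a) for $0<T\le1$,*
$$3+\frac cT\le\gamma_-(T)\le\gamma_+(T)\le\frac{C}{T^2}\log\frac2T;$$

*(b) for $T\ge1$,*
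$$3+c\,e^{-\theta T}\le\gamma_-(T)\le\gamma_+(T)\le3+C\,e^{-\theta T}.$$

The polynomial bound cannot be extended to all parameters, nor to higher dimensions.

**Theorem 1.3.** *(a) If $d=2$ and $\alpha_1=\alpha_2\in\{0,4/3\}$, then for each $T>0$,*
$$\log K(T,\varepsilon)=L\exp\Big((\log2+o(1))\frac{\log L}{\log\log L}\Big)\qquad\text{as }\varepsilon\to0.$$

*(b) If $d\ge3$, there is $c>0$ such that $\log K(T,\varepsilon)\ge cL^{2-2/d}/T$ for all $T>0$ and $\varepsilon<\varepsilon_0(T)$.*

**Remark 1.4.** The rate $\theta$ is $2\pi$ divided by the area of $\Omega$ in the metric $x_1^{-\alpha_1}dx_1^2+x_2^{-\alpha_2}dx_2^2$. Section 5 extends Theorem 1.2 to the Dirichlet Laplacian on almost every rectangle, and the polynomial bound to small interior balls. We do not prove that $\gamma_-=\gamma_+$, and the bounds in Theorem 1.2(a) do not match as $T\to0$.

The idea behind the upper bounds is that a space derivative of a control supported in $\omega_\varepsilon$ costs $\varepsilon^{-1}$, while the price of a time derivative does not depend on $\varepsilon$. We cancel all modes below a level $\Lambda$ with $\eta\Lambda$ time derivatives and a number of space derivatives that, for almost all parameters, depends on $\eta$ alone. This is possible because two modes are rarely close both in eigenvalue and in direction.

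Section 2 collects the spectral facts and proves the interpolation results. Section 3 constructs the controls, and Section 4 proves the theorems. Section 5 contains extensions and open questions. The arithmetic properties of the spectrum are proved in Appendix A.

## 2. Preliminaries

Constants $c,C$ never depend on $T$ or $\varepsilon$. Terms written $o(\cdot)$, and the meaning of "$\varepsilon$ small", may depend on $T$.

### 2.1. The spectrum

For $\alpha\in[0,2)$ put $\kappa=1-\alpha/2$ and $\nu=|1-\alpha|/(2-\alpha)$. The one-dimensional operator has eigenvalues $\lambda_m=\kappa^2j_{\nu,m}^2$ and eigenfunctions $x^{(1-\alpha)/2}J_\nu(j_{\nu,m}x^\kappa)$, where $j_{\nu,m}$ is the $m$-th positive zero of $J_\nu$ (see [5, 10]). McMahon's expansion [21] gives, locally uniformly in $\alpha$,
$$\lambda_m=\pi^2\kappa^2(m+\nu/2-1/4)^2+O(1).\tag{2.1}$$
In particular, $|\sqrt{\lambda_m}-\sqrt{\lambda_{m'}}|\ge c|m-m'|$.

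With a suitable sign, the normalized eigenfunction $e_m$ satisfies $e_m'(1)=-\sqrt{2\kappa\lambda_m}$. Picard iteration from $x=1$ yields
$$e_m=\sqrt{2\kappa\lambda_m}\sum_{a\ge0}(-\lambda_m)^a\phi_a,\qquad 0\le\phi_a(x)\le\frac{4^{a+1}(1-x)^{2a+1}}{(2a+1)!}\quad\text{on }[\tfrac12,1],\tag{2.2}$$
where $\phi_0(x)=\int_x^1r^{-\alpha}dr$ and $\phi_{a+1}(x)=\int_x^1r^{-\alpha}\int_r^1\phi_a(y)\,dy\,dr$. Since $\phi_0\ge1-x$,
$$e_m(x)\ge c(1-x)\qquad\text{if }x\ge\tfrac12\text{ and }16\lambda_m(1-x)^2\le1.\tag{2.3}$$

Write $\lambda_{i,m}$ for the eigenvalues of $A_i$. The operator $A$ has an orthonormal basis of product eigenfunctions $e_p$, $p\in\mathbb N^d$, with eigenvalues $\Lambda_p=\sum_i\lambda_{i,p_i}$. The set $\Sigma_\Lambda=\{p:\Lambda_p\le\Lambda\}$ has $\asymp\Lambda^{d/2}$ elements for large $\Lambda$.

Until the end of Section 3 we take $d=2$, and we list the eigenvalues with multiplicity as $\sigma_1<\sigma_2\le\cdots$. Counting lattice points in a quarter ellipse, we get from (2.1)
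$$\rho\sigma_j=j+O(\sqrt j),\qquad \rho=\frac1{4\pi\kappa_1\kappa_2}=\frac1{2\theta}.\tag{2.4}$$

**Definition 2.1.** Let $E\ge1$ be a function with $E(\Lambda)=\Lambda^{o(1)}$ and $E(2\Lambda)\le\sqrt2E(\Lambda)$ for large $\Lambda$. The spectrum is *$E$-regular* if the following hold for all large $\Lambda$.

**(R1)** Distinct eigenvalues in $[0,\Lambda]$ differ by at least $\Lambda^{-4}$, and each has multiplicity at most $E(\Lambda)$.

**(R2)** For all $w\ge1$ and $V\ge\Lambda^{12/25}$,
$$\mathcal P(\Lambda,V,w):=\#\{(p,q)\in\Sigma_\Lambda^2:\ 0<|p-q|_\infty\le V,\ |\Lambda_p-\Lambda_q|\le w\}\le E(\Lambda)\,wV\sqrt\Lambda.$$

**Proposition 2.2.** *(a) For every $\alpha_1$ and almost every $\alpha_2$, the spectrum is simple and $E$-regular with a constant $E$.*

*(b) If $\alpha_1=\alpha_2\in\{0,4/3\}$ and $\delta>0$, it is $E$-regular with $E(\Lambda)=\exp\big((\log2+\delta)\log\Lambda/\log\log\Lambda\big)$.*

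The proof is in Appendix A. We record one consequence of (R1).

**Lemma 2.3.** *Assume (R1). Let $N$ be large, let $i\le N$, and let $B\subset\{1,\dots,N\}$ satisfy $\sigma_j\ne\sigma_i$ for all $j\in B$. Then*
$$e^{C\sqrt N\log N}\prod_{j\in B}\rho|\sigma_i-\sigma_j|\ \ge\ \prod_{j\in B}|i-j|\ \ge\ 2^{-|B|}|B|!.$$

*Proof.* By (2.4), $\rho|\sigma_i-\sigma_j|\ge|i-j|-C'\sqrt N$. If $|i-j|\ge2C'\sqrt N$, the ratio $\rho|\sigma_i-\sigma_j|/|i-j|$ is therefore at least $\exp(-2C'\sqrt N/|i-j|)$. The remaining $O(\sqrt N)$ ratios are at least $cN^{-5}$ by (R1). Multiplying gives the first inequality. For the second, the $r$-th smallest of the numbers $|i-j|$ is at least $r/2$. ∎

### 2.2. Interpolation with low degree in space

For a polynomial $P$, let $\|P\|_1$ be the sum of the absolute values of its coefficients. This norm is submultiplicative. To $p\in\Sigma_\Lambda$ we attach the point
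$$X_p=(s_p,x_p,y_p)=\Lambda^{-1}(\Lambda_p,\lambda_{1,p_1},\lambda_{2,p_2})\in[0,1]^3.$$

**Proposition 2.4.** *Let the spectrum be $E$-regular, let $\Lambda$ be large, and let $(\log\Lambda)^{-3}\le\eta\le1/2$. There are a positive integer $k\le CE(\Lambda)\eta^{-2}\log(1/\eta)$ and polynomials $P_p(s,x,y)$ such that, for $p,q\in\Sigma_\Lambda$,*
$$P_p(X_q)=\delta_{pq},\qquad\deg_sP_p\le\eta\Lambda,\qquad\deg_xP_p,\ \deg_yP_p\le k,\qquad\|P_p\|_1\le e^{\eta\Lambda}.$$

*Proof.* We prove the statement for $\eta\ge(\log\Lambda)^{-4}$, with $C\eta\Lambda$ in place of $\eta\Lambda$. Replacing $\eta$ by $\eta/C$ then gives the result. Write $E=E(\Lambda)$.

*Step 1: peak polynomials.* For an integer $J\ge1$, the formula
$$F(\sin t)=\Big(\frac{\sin(2J+1)t}{(2J+1)\sin t}\Big)^2$$
defines an even polynomial of degree $4J$, with $F(0)=1$ and $0\le F(z)\le\min\{1,(2Jz)^{-2}\}$ on $[-1,1]$. For $a\in[0,1]$, set
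$$S_{J,a}(x)=\frac{F\big(\frac{\sqrt x-\sqrt a}2\big)+F\big(\frac{\sqrt x+\sqrt a}2\big)}{1+F(\sqrt a)}.$$
This expression is even in $\sqrt x$, so it is a polynomial in $x$ of degree at most $2J$. It satisfies
$$S_{J,a}(a)=1,\qquad0\le S_{J,a}(x)\le2\min\{1,(J|\sqrt x-\sqrt a|)^{-2}\}\quad\text{on }[0,1].$$
Bernstein's growth inequality and Cauchy's estimates give $\|S_{J,a}\|_1\le C^J$.

Take $J_0=\lceil\eta\Lambda\rceil$ and $J_1=\lceil E\eta^{-2}\log(1/\eta)\rceil=\Lambda^{o(1)}$, and define
$$H_p=S_{J_0,s_p}(s)\,S_{J_1,x_p}(x)\,S_{J_1,y_p}(y).$$
Then $H_p(X_p)=1$ and $\|H_p\|_1\le e^{C\eta\Lambda}$.

*Step 2: most points are isolated.* Put $w=\Lambda/J_0\ge1$ and $V=\sqrt\Lambda/J_1\ge\Lambda^{12/25}$. For $q\ne p$,
$$|H_p(X_q)|\le C\min\Big\{1,\frac{w^2}{|\Lambda_p-\Lambda_q|^2}\Big\}\min\Big\{1,\frac{V^2}{|p-q|_\infty^2}\Big\}.$$
A dyadic decomposition and (R2) give
$$\sum_{p\ne q}|H_p(X_q)|\le C\sum_{i,j\ge0}4^{-i-j}\,\mathcal P(\Lambda,2^iV,2^jw)\le CEwV\sqrt\Lambda\le\frac{C\eta\Lambda}{\log(1/\eta)}.$$
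Let $\mathcal G$ be the set of $p$ with $\sum_{q\ne p}|H_p(X_q)|\le1/2$, and let $\mathcal B=\Sigma_\Lambda\setminus\mathcal G$. Then
$$|\mathcal B|\le C\eta\Lambda/\log(1/\eta).\tag{2.5}$$
The matrix $M=(H_p(X_q))_{p,q\in\mathcal G}$ is within $1/2$ of the identity in the maximum row sum norm. So the polynomials $G_p=\sum_{r\in\mathcal G}(M^{-1})_{pr}H_r$ satisfy $\|G_p\|_1\le e^{C\eta\Lambda}$ and $G_p(X_q)=\delta_{pq}$ for $p,q\in\mathcal G$.

*Step 3: the remaining points.* For $p\in\Sigma_\Lambda$, let
$$Z_p=\prod_{\substack{q\in\mathcal B\\ s_q\ne s_p}}\frac{s-s_q}{s_p-s_q}\ \prod_{\substack{q\in\mathcal B\setminus\{p\}\\ s_q=s_p}}\frac{x-x_q}{x_p-x_q}.$$
The second product has at most $E$ factors, each of norm at most $C\Lambda$. If the first has $b$ factors, Lemma 2.3 and (2.5) bound its norm by
$$e^{C\sqrt\Lambda\log\Lambda}\,\frac{(4\rho\Lambda)^b}{b!}\le e^{C\sqrt\Lambda\log\Lambda}\,\eta^{-b}e^{4\rho\eta\Lambda}\le e^{C\eta\Lambda}.$$
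Finally, set
$$P_p=G_pZ_p\quad(p\in\mathcal G),\qquad P_p=Z_p-\sum_{q\in\mathcal G}Z_p(X_q)P_q\quad(p\in\mathcal B).$$
These polynomials satisfy $P_p(X_q)=\delta_{pq}$ and $\|P_p\|_1\le e^{C\eta\Lambda}$. Their degrees are at most $2J_0+|\mathcal B|$ in $s$ and at most $2J_1+E$ in each of $x$ and $y$. ∎

### 2.3. Two results on exponential sums

The next two lemmas produce the rate $\theta$. Both compare the eigenvalues with an arithmetic progression, for which classical orthogonal polynomials are available. Fix $T>0$ and put $z_0=e^{\theta T}$, so that $z_0^2=e^{T/\rho}$.

**Lemma 2.5.** *Suppose that the spectrum is simple and satisfies (R1). There are $g_1,\dots,g_N\in L^2(0,T)$ such that, for $i,j\le N$,*
$$\int_0^Tg_i(t)e^{\sigma_jt}dt=\delta_{ij},\qquad\max_i\|g_i\|_{L^2}\le\exp\Big(\frac{3N}{e^{\theta T}-1}+o(N)\Big).$$

*Proof.* Let
$$W(z)=\frac{(z-1)^N(z_0^2-z)^N}{N!\,(z_0^2-1)^N},\qquad G(s)=\int_1^{z_0^2}W(z)z^{\rho s-N-1}dz.$$
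By Rodrigues' formula, $W^{(N)}$ is, up to sign, the Legendre polynomial of $[1,z_0^2]$. Hence $|W^{(N)}|\le1$ on that interval. Substituting $z=e^{t/\rho}$ and integrating by parts, we find
$$\widetilde F(s):=\frac1\rho\int_0^TW^{(N)}(e^{t/\rho})e^{st}dt=(-1)^NG(s)\prod_{j=1}^N(\rho s-j).$$

Set $F_i(s)=G(s)\prod_{j\le N,\,j\ne i}\rho(s-\sigma_j)$. Since $W$ vanishes to order $N$ at both endpoints, integration by parts shows that $F_i(s)=\int_0^Tf_i(t)e^{st}dt$ for some $f_i\in L^2(0,T)$. On the imaginary axis, (2.4) gives
$$|F_i|\le|\widetilde F|\prod_{j\le N}\max\{1,\rho\sigma_j/j\}\le e^{C\sqrt N}|\widetilde F|.$$
By Plancherel's theorem, $\|f_i\|_{L^2}\le e^{o(N)}$.

The integrand of $G(\sigma_i)$ is positive. Keeping only $z\in[z_0,z_0+1/N]$ and using (2.4), we obtain, uniformly in $i$,
$$G(\sigma_i)\ge\frac{e^{-o(N)}}{N!}\Big(\frac{z_0-1}{z_0+1}\Big)^Nz_0^{\,i}.$$
By Lemma 2.3, $\prod_{j\ne i}\rho|\sigma_i-\sigma_j|\ge e^{-o(N)}i!\,(N-i)!$. Since $\binom Niz_0^{-i}\le(1+1/z_0)^N$, it follows that
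$$|F_i(\sigma_i)|\ge e^{-o(N)}\Big(\frac{z_0(z_0-1)}{(z_0+1)^2}\Big)^N\ge\exp\Big(-\frac{3N}{z_0-1}-o(N)\Big).$$
Take $g_i=f_i/F_i(\sigma_i)$. ∎

**Lemma 2.6.** *Suppose that the spectrum is simple. There are real numbers $b_1,\dots,b_N$ such that*
$$\Big\|\sum_{j\le N}b_je^{-\sigma_jt}\Big\|_{L^2(0,T)}\le e^{o(N)},\qquad|b_1|\ge\exp\big(2Ne^{-\theta T}-o(N)\big).$$
*If (R1) holds and $T\ge1$, then also $\sum_j|b_j|\le e^{C_1N}$ for large $N$, with $C_1$ independent of $T$.*

*Proof.* Let $\mathsf C_{N-1}$ be the Chebyshev polynomial of degree $N-1$, and write
$$Y(r)=\mathsf C_{N-1}\Big(\frac{z_0^2+1-2z_0^2r}{z_0^2-1}\Big)=\sum_{j=1}^Ny_jr^{j-1}.$$
Then $|Y|\le1$ on $[z_0^{-2},1]$, and
$$y_1=Y(0)\ge\frac12\Big(\frac{z_0+1}{z_0-1}\Big)^{N-1}\ge\frac12e^{2(N-1)/z_0}.$$
Put $\tilde\sigma_j=\sigma_1+(j-1)/\rho$. The function $\tilde f(t)=\sum_jy_je^{-\tilde\sigma_jt}=e^{-\sigma_1t}Y(e^{-t/\rho})$ is bounded by $1$ on $[0,T]$. Define the $b_j$ by the partial fraction expansion
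$$\sum_{j=1}^N\frac{b_j}{s+\sigma_j}=B(s)\sum_{j=1}^N\frac{y_j}{s+\tilde\sigma_j},\qquad B(s)=\prod_{j=2}^N\frac{s+\tilde\sigma_j}{s+\sigma_j}.$$

The function $B-1$ is the Laplace transform of an integrable function on $(0,\infty)$. So $f=\sum_jb_je^{-\sigma_jt}$ is obtained from $\tilde f$ by a causal convolution, and its values on $(0,T)$ are unchanged if $\tilde f$ is replaced by $\tilde f\chi_{(0,T)}$. By (2.4), $|B|\le e^{C\sqrt N}$ on the imaginary axis. Plancherel's theorem gives $\|f\|_{L^2(0,T)}\le\sqrt Te^{C\sqrt N}$. Again by (2.4),
$$b_1=y_1\prod_{j=2}^N\frac{j-1}{\rho(\sigma_j-\sigma_1)}\ge y_1e^{-C\sqrt N}.$$

For the last assertion, note that the zeros of $Y$ are positive. Thus $\sum_j|y_j|=|Y(-1)|\le C^N$ when $T\ge1$. Moreover,
$$b_i=\frac{\sum_jy_j\prod_{l\ne j}(\tilde\sigma_l-\sigma_i)}{\prod_{l\ne i}(\sigma_l-\sigma_i)}.$$
In absolute value, the numerator is at most $(CN)^N$ and, by Lemma 2.3, the denominator is at least $(cN)^N$. ∎

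## 3. Null controls supported in a small square

In this section the spectrum is assumed to be $E$-regular. We first cancel finitely many modes.

**Lemma 3.1.** *Let $\Lambda$ be large, $0<\tau\le1$ and $(\log\Lambda)^{-3}\le\eta\le\tau/6$. Let $k$ be as in Proposition 2.4. For every $u_0$ there is a control $h$, supported in $(0,\tau)\times\omega_\varepsilon$, such that $u(\tau)\perp e_q$ for all $q\in\Sigma_\Lambda$ and*
$$\|h\|_{L^2}\le e^{2\eta\Lambda}\varepsilon^{-12k}\|u_0\|_{L^2}.$$

*Proof.* We must solve the moment problem
$$\mathcal M_q(h):=\int_0^\tau e^{\Lambda_qt}\langle h(t),e_q\rangle\,dt=-\langle u_0,e_q\rangle,\qquad q\in\Sigma_\Lambda.$$

Given $n\ge1$, every open interval of length $l$ carries a test function $\zeta\ge0$ with integral $1$ and $\|\zeta^{(j)}\|_\infty\le(6n/l)^{j+1}$ for $j\le n$. To construct it, convolve $n+1$ normalized indicator functions of length $l/(n+2)$ with a narrower mollifier.

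Let $\zeta_0$ be such a function on $(0,\tau)$, with $n=\lfloor\eta\Lambda\rfloor$. Then $\|\zeta_0^{(j)}\|_\infty\le\Lambda^{j+1}$ for $j\le\eta\Lambda$. Put $\delta=\min\{\varepsilon,1/(4\sqrt\Lambda)\}$, and let $\zeta$ be such a function on $(1-\delta,1-\delta/2)$, with $n=2k$.

For $a\le k$, the operator $A_i^a$ is a linear combination of operators $x_i^r\partial_{x_i}^j$ with $|r|,j\le2k$. The absolute values of its coefficients sum to at most $(2k+1)^{2k}$. Consequently $\|A_i^a\zeta\|_\infty\le(Ck/\delta)^{5k}$.

Set $\Theta=\zeta_0(t)\zeta(x_1)\zeta(x_2)$. By (2.3), $\mathcal M_q(\Theta)\ge c\delta^2$ for $q\in\Sigma_\Lambda$. With $\mathbf D=\Lambda^{-1}(-\partial_t,A_1,A_2)$, integration by parts gives
$$\mathcal M_q(P(\mathbf D)\Theta)=P(X_q)\,\mathcal M_q(\Theta)$$
for every polynomial $P$. The moment problem is therefore solved by
$$h=-\sum_{p\in\Sigma_\Lambda}\frac{\langle u_0,e_p\rangle}{\mathcal M_p(\Theta)}\,P_p(\mathbf D)\Theta.\tag{3.1}$$
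The bounds above give $\|h\|\le C\Lambda^2e^{\eta\Lambda}(Ck/\delta)^{12k}\|u_0\|$. Since $1/\delta\le4\sqrt\Lambda/\varepsilon$ and $k=\Lambda^{o(1)}$, the lemma follows. ∎

We now use the iteration of Lebeau and Robbiano [15].

**Proposition 3.2.** *There is $C_0$ with the following property. If $0<T\le1$, $\varepsilon$ is small and*
$$\Lambda\ge C_0E(\Lambda)\,T^{-3}\log(2/T)\,L,\tag{3.2}$$
*then $K(T,\varepsilon)\le e^{T\Lambda}$.*

*Proof.* For $j\ge1$ put
$$\tau_j=\frac T{4j^2},\qquad\eta_j=\frac{\tau_j}{11},\qquad a_j=\eta_j2^j\Lambda.$$
For small $\varepsilon$, (3.2) makes $\Lambda$ so large that $\eta_j\ge(\log(2^j\Lambda))^{-3}$ and $a_j\ge j$ for all $j$.

At stage $j$, apply Lemma 3.1 with parameters $(2^j\Lambda,\tau_j,\eta_j)$, and then let the solution evolve freely for a time $\tau_j$. If $C_0$ is large enough, the corresponding integer $k_j$ satisfies
$$12k_jL\le C2^{j/2}j^5E(\Lambda)T^{-2}\log(2/T)\,L\le a_j.$$
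Let $u^{(j)}$ be the state at the start of stage $j$ and $h_j$ the control used. Then
$$\|h_j\|\le e^{3a_j}\|u^{(j)}\|,\qquad\|u^{(j+1)}\|\le e^{-11a_j}(1+e^{3a_j})\|u^{(j)}\|\le e^{-7a_j}\|u^{(j)}\|.$$
So the state vanishes at time $\sum_j2\tau_j<T$. As $a_{j+1}\le2a_j$, we have $\|h_{j+1}\|\le e^{-a_j}\|u_0\|$. The whole control has norm at most $(e^{3a_1}+1)\|u_0\|\le e^{T\Lambda}\|u_0\|$. ∎

## 4. Proof of the main results

We begin with two lower estimates that hold for all parameters $\alpha_i$.

**Lemma 4.1.** *Let $k\ge1$, $1\le\Lambda\le1/(4\varepsilon)$ and $0\ne b\in\mathbb R^{\Sigma_\Lambda}$. For a multi-index $a$, put $f_a(t)=\sum_pb_p\lambda_{1,p_1}^{a_1}\cdots\lambda_{d,p_d}^{a_d}e^{-\Lambda_pt}$. Then*
$$\max_p|b_p|e^{-\Lambda_pT}\le C\Lambda^{d/2}\varepsilon^{3d/2}K(T,\varepsilon)\Big(\max_{|a|<k}\Lambda^{-|a|}\|f_a\|_{L^2(0,T)}+\sqrt T\,\varepsilon^k\|b\|_1\Big).$$

*Proof.* Use (1.2) with $v_0=\sum_pb_p\prod_i(2\kappa_i\lambda_{i,p_i})^{-1/2}e_p$. Its left side is at least $(2\Lambda)^{-d/2}\max_p|b_p|e^{-\Lambda_pT}$. By (2.2) and $4\varepsilon^2\le\varepsilon/\Lambda$, we have on $\omega_\varepsilon$
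$$|e^{-tA}v_0|\le(4\varepsilon)^d\sum_a\frac{\varepsilon^{|a|}\Lambda^{-|a|}|f_a(t)|}{\prod_i(2a_i+1)!}.$$
For $|a|\ge k$ use $\Lambda^{-|a|}|f_a|\le\|b\|_1$, and take the norm in $L^2((0,T)\times\omega_\varepsilon)$. ∎

**Lemma 4.2.** *Let $d\ge2$. There is $c_1>0$ such that, if $k=\lfloor c_1L^{1-2/d}/T\rfloor\ge1$ and $\varepsilon$ is small, then $\log K(T,\varepsilon)\ge(3d+k)L/2$.*

*Proof.* Let $D=\lceil kL\rceil\ge k$ and $\Lambda=D/(e^2T)$. Impose the conditions
$$\sum_{p\in\Sigma_\Lambda}b_p\,\lambda_{1,p_1}^{a_1}\cdots\lambda_{d-1,p_{d-1}}^{a_{d-1}}\Lambda_p^j=0,\qquad0\le a_i<k,\quad0\le j<2D.\tag{4.1}$$
Their number is $2Dk^{d-1}\le2(c_1D/T)^{d/2}=2(e^2c_1\Lambda)^{d/2}$. For small $c_1$ this is less than $|\Sigma_\Lambda|$, so there is a solution $b\ne0$.

Substitute $\lambda_{d,p_d}=\Lambda_p-\sum_{i<d}\lambda_{i,p_i}$. Then (4.1) shows that $f_a^{(j)}(0)=0$ whenever $|a|<k$ and $j<D$. For these $a$ and $0\le t\le T$, Taylor's formula gives
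$$\Lambda^{-|a|}|f_a(t)|\le\frac{(\Lambda T)^D}{D!}\|b\|_1\le e^{-D}\|b\|_1\le\varepsilon^k\|b\|_1.$$
Lemma 4.1 now yields $e^{-D/e^2}\le C\sqrt T\Lambda^d\varepsilon^{3d/2+k}K(T,\varepsilon)$. Since $\log\Lambda=o(L)$, the claim follows. ∎

**Proof of Theorem 1.2.** We first show that $\gamma_-(T)>3$ for all parameters. If some eigenvalue is multiple, take $b_p=1$ and $b_q=-1$ on two of its indices, and $b=0$ elsewhere. Then $f_0=0$, and Lemma 4.1 with $k=1$ gives $\gamma_-(T)\ge4$.

If the spectrum is simple, take $b$ from Lemma 2.6 with $N=\lfloor\rho L/(2T)\rfloor$, and put $\mathfrak m=\max_j|b_j|e^{-\sigma_jT}$. Since $\sigma_NT=L/2+o(L)$,
$$\|f_0\|_{L^2(0,T)}\le\mathfrak m\exp\big(-2Ne^{-\theta T}+o(L)\big),\qquad\varepsilon\|b\|_1\le\mathfrak m\,\varepsilon^{1/2+o(1)}.$$
Lemma 4.1 with $k=1$ and $\Lambda=\sigma_N$ gives $\gamma_-(T)\ge3+\min\{1/2,\rho T^{-1}e^{-\theta T}\}$.

From now on the parameters are as in Proposition 2.2(a).

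*Part (a).* Since $E$ is constant, we may take equality in (3.2), and Proposition 3.2 gives the upper bound. Lemma 4.2 gives the lower bound for $T\le c_1$. For $c_1<T\le1$, use $\gamma_-(T)\ge\gamma_-(1)>3$.

*Part (b), lower bound.* Use Lemma 2.6 with $N=\lfloor L/C_1\rfloor$, so that $\varepsilon\|b\|_1\le1$. Lemma 4.1 with $k=1$ and $\Lambda=\sigma_N$ gives
$$\exp(2Ne^{-\theta T})\le e^{o(L)}\varepsilon^3K(T,\varepsilon).$$
Thus $\gamma_-(T)\ge3+2C_1^{-1}e^{-\theta T}$.

*Part (b), upper bound.* By monotonicity and (a), we may assume $T\ge3$. Let $\|u_0\|=1$ and $N=\lceil\rho(\gamma_+(1)+1)L\rceil$. Write $\psi_j$ for the eigenfunction $e_p$ with eigenvalue $\sigma_j$. By (2.3), for small $\varepsilon$,
$$r_j:=\varepsilon^{-1}\int_{\omega_\varepsilon}\psi_j\,dx\ge c\varepsilon^3,\qquad j\le N.$$
Let $g_j$ be given by Lemma 2.5 for the time $T-2$. On $(0,T-2)\times\omega_\varepsilon$ use the control
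$$h(t,x)=-\varepsilon^{-1}\sum_{j\le N}r_j^{-1}\langle u_0,\psi_j\rangle\, g_j(t).$$
It cancels the first $N$ modes, and
$$\|h\|\le\varepsilon^{-3}\exp\Big(\frac{3N}{e^{\theta(T-2)}-1}+o(L)\Big).$$

After one unit of time without control, $\|u(T-1)\|\le e^{-\sigma_N}(1+\sqrt T\|h\|)$. By (2.4) and the choice of $N$, we have $e^{-\sigma_N}K(1,\varepsilon)\le1$ for small $\varepsilon$. So this state can be driven to zero in the last unit of time at cost at most $1+\sqrt T\|h\|$. Hence
$$\gamma_+(T)\le3+\frac{3\rho(\gamma_+(1)+1)}{e^{\theta(T-2)}-1}\le3+Ce^{-\theta T}.\qquad∎$$

**Proof of Theorem 1.3.** Part (b) follows from Lemma 4.2, because $k\to\infty$ as $\varepsilon\to0$ when $d\ge3$.

For the upper bound in (a), we may assume $T\le1$. With $E$ as in Proposition 2.2(b), the number
$$\Lambda=L\exp\big((\log2+2\delta)\log L/\log\log L\big)$$
satisfies (3.2) for small $\varepsilon$. So $\log K\le\Lambda$, and $\delta>0$ is arbitrary.

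For the lower bound, we use the familiar fact that high multiplicity forces high-order vanishing (compare [19]). Here $\nu=1/2$, so the eigenvalues are $\pi^2\kappa^2(m^2+n^2)$. Let $n_r$ be the product of the first $r$ primes congruent to $1$ modulo $4$. The eigenvalue $\pi^2\kappa^2n_r$ has multiplicity $2^r$ (see [11]), and $\log n_r\sim r\log r$ by the prime number theorem for progressions.

Take the largest $r$ with $\pi^2\kappa^2n_r\le L$, so that $r\sim\log L/\log\log L$, and set $k=2^r-1$. There is $b\ne0$, supported on the indices of this eigenvalue, with $\sum_pb_p\lambda_{1,p_1}^j=0$ for $0\le j<k$. Then $f_a=0$ for $|a|<k$. Lemma 4.1 with $\Lambda=L$ gives $\log K\ge(k-T)L$ for small $\varepsilon$, as required. ∎

## 5. Further extensions and open questions

### 5.1. The Laplacian on a rectangle

The Dirichlet eigenvalues of $(0,1)\times(0,\ell)$ are $\pi^2(m^2+\beta n^2)$, with $\beta=\ell^{-2}$. For almost every $\beta$, one has $|a+\beta b|\ge c|b|^{-2}$ for all integers $a$ and $b\ne0$. This gives simplicity and (R1). Condition (R2), with constant $E$, follows from Lemma A.1 exactly as in the appendix.

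After rescaling $x_2$, formulas (2.2) and (2.3) apply with $\alpha=0$, and (2.4) holds with $\rho=\ell/(4\pi)$. The proofs above therefore give Theorem 1.2 at a corner of almost every rectangle, with $\theta=2\pi/\ell$.

### 5.2. Balls around an interior point

**Proposition 5.1.** *Replace $\omega_\varepsilon$ by the ball of radius $\varepsilon$ around any fixed interior point $x^0$. For the parameters of Proposition 2.2(a), and for the rectangles of Section 5.1,*
$$c/T\le\gamma_-(T)\le\gamma_+(T)\le CT^{-2}\log(2/T),\qquad0<T\le1.$$
*Theorem 1.3(b) also remains true.*

*Proof.* The function $\mathcal E=\lambda_me_m^2+x^\alpha(e_m')^2$ satisfies $|\mathcal E'|\le\alpha\mathcal E/x$ and $\mathcal E(1)=2\kappa\lambda_m$. Hence $e_m^2+(e_m')^2/\lambda_m\asymp1$ near $x_i^0$, uniformly in $m$.

Let $\lambda_m\le\Lambda$ and $\delta=c_2\min\{\varepsilon,\Lambda^{-1/2}\}$, with $c_2$ small. On the interval of length $\delta$ centred at $x_i^0$, the oscillation of $e_m$ is at most $Cc_2$. So either $|e_m|\ge c$ throughout this interval or $|e_m'|\ge c$ throughout it. In both cases $|e_m|\ge c\delta$ on one of its two outer quarters.

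In the $p$-th term of (3.1), replace $\Theta$ by a function $\Theta_p$ built on these quarters. Then $|\mathcal M_p(\Theta_p)|\ge c\delta^2$, and the other moments of $P_p(\mathbf D)\Theta_p$ still vanish. Lemma 3.1 and Proposition 3.2 follow as before.

For the lower bounds, base the Picard iteration at $x_i^0$. This gives
$$e_m=\sum_a(-\lambda_m)^a\big(e_m(x_i^0)\phi_a^0+e_m'(x_i^0)\phi_a^1\big),\qquad|\phi_a^0|+|\phi_a^1|\le\frac{C(C\varepsilon^2)^a}{(2a)!}\quad\text{for }|x-x_i^0|\le\varepsilon.$$
Take $v_0=\sum_pb_pe_p$. Impose (4.1) on each of the $2^d$ vectors obtained by multiplying $b_p$ by one Cauchy datum in each variable. These factors are $O(\Lambda^{d/2})$. With a smaller $c_1$, the proof of Lemma 4.2 gives $\log K\ge kL/2$. When $d=2$ and $c_1<T\le1$, testing (1.2) with the first eigenfunction gives $\gamma_-(T)\ge1$. ∎

### 5.3. Open questions

Is $\gamma_-=\gamma_+$ for almost all parameters, and is the true order $1/T$ as $T\to0$? Our argument uses only pairs of eigenvalues. It needs degree $\eta^{-2}\log(1/\eta)$ in Proposition 2.4, whereas a dimension count requires only $\eta^{-1}$. We also do not know whether the power $L^{2-2/d}$ in Theorem 1.3(b) is attained.

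## Appendix A. Proof of Proposition 2.2

Condition (R2) is an upper bound for a pair correlation localized in direction. For flat tori, pair correlation asymptotics are due to Sarnak [18] and to Eskin, Margulis and Mozes [7]. We need uniformity in $V$ and $w$, which we obtain by the Dirichlet polynomial method of [3, 4].

For $\beta>0$, $R\ge4$, $1\le V\le R$ and $w\ge1$, let $\mathcal N_\beta(R,V,w)$ be the number of $(u,v)\in\mathbb Z^2\times\mathbb Z^2$ with
$$|u|_\infty\le R,\qquad0<|v|_\infty\le V,\qquad|u_1v_1+\beta u_2v_2|\le w.$$

**Lemma A.1.** *We have $\mathcal N_1\le CwRV\log R$. For almost every $\beta>0$, we have $\mathcal N_\beta\le C_\beta\,w(RV+R^{49/25})$.*

*Proof.* For fixed $v$ there are at most $C_\beta R(1+w/|v|_\infty)$ choices of $u$. This settles the case $w\ge V$. So we may assume that $w\le V\le R$ and, rounding up, that all three are powers of two.

The solutions with $u_1v_1u_2v_2=0$ number $O_\beta(RV+wR\log R)$. Up to a factor $16$, it remains to count positive integers with $|u_1v_1-\beta u_2v_2|\le w$.

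The solutions of $u_1v_1=u_2v_2$ have the form $(u_1,u_2,v_1,v_2)=(ga,gb,hb,ha)$. Summing $UV/\max\{a,b\}^2$ over $a,b\le U$ gives
$$\#\{u_1v_1=u_2v_2:\ 1\le u_i\le U,\ 1\le v_i\le V\}\le CUV\log(2U).\tag{A.1}$$
For $\beta=1$, apply Cauchy–Schwarz and (A.1) to each of the $2w+1$ possible values of $u_1v_1-u_2v_2$. This proves the first assertion.

For general $\beta$, the divisor bound shows that the solutions with $\min_iu_iv_i\le4R^{19/10}$ number $O_\beta(wR^{39/20})$. Split the others into dyadic boxes $u_i\in[U_i,2U_i)$, $v_i\in[V_i,2V_i)$. Then $Q_i:=U_iV_i\ge R^{19/10}$ and $U_i\ge R^{9/10}$. A box containing a solution has $Q_2\le C_\beta Q_1$.

Put $\xi=\log\beta$ and $\Delta=2w/Q_1$. Every solution in the box satisfies $|\log(u_1v_1/(u_2v_2))-\xi|\le\Delta$. Let $D_U(t)=\sum_{U\le n<2U}n^{it}$ and $F_i=D_{U_i}D_{V_i}$. Majorizing by the Fejér kernel, we bound the number of solutions in the box by
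$$2\Delta\int_{|t|\le1/\Delta}(1-\Delta|t|)F_1(t)\overline{F_2(t)}\,e^{-it\xi}dt.\tag{A.2}$$

*Low frequencies.* For $|t|\le R^{2/5}\le\sqrt{U_i}$, comparison with an integral gives $|D_{U_i}(t)|\le CU_i/(1+|t|)$. This range contributes at most $CwQ_2\le C_\beta w\sqrt{Q_1Q_2}$ to (A.2). The sum over all boxes containing a solution is at most $C_\beta wRV$.

*High frequencies.* Call the rest of (A.2) $\mathcal R(\xi)$. There $R^{2/5}\le|t|\le R^2$, and van der Corput's third derivative test [20, Theorem 5.11] gives
$$|D_{U_2}(t)|\le C\big(U_2^{1/2}|t|^{1/6}+U_2|t|^{-1/6}\big)\le CU_2R^{-1/15}.$$
The mean value theorem [17] states that $\int_{-X}^X|\sum_{n\le N}a_nn^{it}|^2dt\le C(X+N)\sum|a_n|^2$. With (A.1), it gives $\int_{|t|\le1/\Delta}|F_1|^2dt\le CQ_1^2\log R$. By Plancherel's theorem,
$$\int_{\mathbb R}|\mathcal R(\xi)|^2d\xi\le C\Delta^2Q_1^2Q_2^2R^{-2/15}\log R\le Cw^2R^{4-2/15}\log R.$$
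Thus $|\mathcal R(\xi)|\le wR^{39/20}$ outside a set of measure $CR^{-1/30}\log R$.

For each $R$ there are $O(\log^5R)$ choices of $w$ and of the box. The exceptional measures are therefore summable over dyadic $R$. By the Borel–Cantelli lemma, for almost every $\xi$ and all large $R$, the high frequencies contribute at most $CwR^{39/20}\log^4R\le CwR^{49/25}$ in total. ∎

**Proof of Proposition 2.2.** *Condition (R2).* Fix $v=q-p$. By (2.1), $\Lambda_{p+v}-\Lambda_p$ is, up to $O(1)$, an affine function of $p$. Its linear part is $2\pi^2\kappa_1^2(p_1v_1+\beta p_2v_2)$, where $\beta=\kappa_2^2/\kappa_1^2$. If two indices $p$ are counted in $\mathcal P$ for this $v$, their difference $u$ therefore satisfies $|u_1v_1+\beta u_2v_2|\le Cw$. Hence
$$\mathcal P(\Lambda,V,w)\le\mathcal N_\beta(R,\min\{V,R\},Cw),\qquad R=C\sqrt\Lambda.$$
For $V\ge\Lambda^{12/25}$ we have $R^{49/25}\le CV\sqrt\Lambda$. Since $\alpha_2\mapsto\beta$ is a diffeomorphism onto its image, Lemma A.1 gives (R2) in both cases.

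*Condition (R1) in case (b).* The eigenvalues are integer multiples of $\pi^2\kappa^2$. The multiplicity of $\pi^2\kappa^2n$ is at most the number of divisors of $n$. By Wigert's theorem [11], this is at most $\exp((\log2+o(1))\log n/\log\log n)$.

*Simplicity in case (a).* Fix $\alpha_1$, and write $\alpha=\alpha_2$, $\lambda_m=\lambda_{1,m}$ and $\mu_n(\alpha)=\lambda_{2,n}$. For $n\ne n'$,
$$\mu_n-\mu_{n'}=\frac{j_{\nu,n}^2-j_{\nu,n'}^2}{4(1\mp\nu)^2},$$
with the minus sign for $\alpha\in(0,1)$ and the plus sign for $\alpha\in(1,2)$. Neither of these analytic functions of $\nu$ is constant. The first is unbounded as $\nu\to1$. The second never vanishes but tends to $0$ as $\nu\to\infty$, because $j_{\nu,n}\sim\nu$. So each equation $\mu_n-\mu_{n'}=\lambda_{m'}-\lambda_m$ has at most countably many solutions $\alpha$, and the spectrum is simple outside a countable set.

*Separation in case (a).* Watson's formula [21, §15.6] for $j=j_{\nu,n}$ reads
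$$\partial_\nu j=2j\int_0^\infty K_0(2j\sinh t)e^{-2\nu t}dt,$$
where $K_0$ is the modified Bessel function. Substituting $y=2j\sinh t$ gives $\partial_\nu j=\int_0^\infty K_0(y)(1+O(y/j))\,dy=\pi/2+O(1/j)$.

Let $I$ be a compact interval in $(0,1)$ or $(1,2)$. Together with (2.1), this gives, uniformly on $I$,
$$\partial_\alpha\mu_n=-\pi^2\kappa n^2+r(\alpha)n+O(1),$$
with $r$ bounded. So there is $n_0$ such that $\partial_\alpha(\mu_n-\mu_{n'})\le-1$ on $I$ whenever $n>n'$ and $n\ge n_0$. For such indices put $H=\max\{m,m',n,n'\}$. The set of $\alpha\in I$ with
$$|\lambda_m+\mu_n-\lambda_{m'}-\mu_{n'}|\le H^{-6}$$
has measure at most $2H^{-6}$. These measures are summable, so almost every $\alpha$ lies in only finitely many of the sets.

In the remaining cases, $n=n'$ or $n,n'<n_0$. If $n=n'$ or $m=m'$, the gap is at least $c$. Otherwise it is at least $1$ with finitely many exceptions, by (2.1). Combined with simplicity, this shows that for almost every $\alpha$ all gaps are at least $cH^{-6}$. Since $H\le C\sqrt\Lambda$ on $\Sigma_\Lambda$, (R1) follows. ∎
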